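# The Price of Bypassing the Noisy Parity Barrier: Learning Weak Higher-Order Interactions from Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaitonde, Moitra, and Mossel showed that the dependency graph of an order $k$ Markov random field on $n$ sites can be recovered from one Glauber trajectory in nearly quadratic time. From independent samples, the same task is believed to take time $n^{\Omega(k)}$. For interactions of strength $\alpha$ on a graph of degree $d$, their algorithm uses on the order of $d^{6k-8}\alpha^{-12}\log n$ updates per site.

We reduce this to $\widetilde O(\alpha^{-4})\log n$, with no dependence on the degree and with runtime still nearly quadratic in $n$. We also show that the exponent $4$ is optimal unless sparse parity with noise is easy: any learner that uses fewer updates by a factor of $\mathrm{polylog}(1/\alpha)$ solves that problem. Exhaustive search needs only $O(\alpha^{-2}\log n)$ updates per site on the same instances, so learning from dynamics has a computational threshold of its own. Finally, when the width is constant and all nonzero coefficients have magnitude at least $\alpha$, our algorithm runs in time $\mathrm{poly}(n,1/\alpha)$ for every order $k\le n$.

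## 1 Introduction

A Markov random field (MRF) is a distribution $\mu(x)\propto\exp(\psi(x))$ on $\{-1,1\}^n$, where $\psi$ is a multilinear polynomial. Its *order* $k$ is the degree of $\psi$, and its *dependency graph* $G$ joins two sites when they share a monomial. Recovering $G$ from independent samples takes time $n^{O(k)}$ [KM17, HKM17]. This is probably unavoidable, since a model with one monomial encodes the sparse parity with noise (SPN) problem [BGS14, KM17], for which the best known algorithms take time $n^{\Theta(k)}$ [Val15].

Gaitonde, Moitra, and Mossel [GMM25], henceforth GMM, found that this obstacle disappears when the learner watches the Glauber dynamics of $\mu$. For bounded-degree models of any fixed order, they recover $G$ in time $O(n^2\log n)$ from $O(\log n)$ updates per site.

The hidden constant is large when interactions are weak. It grows as $\alpha^{-12}$ in the interaction strength $\alpha$, whereas a known interaction of that strength can be detected from about $\alpha^{-2}$ updates. GMM leave the correct parameter dependence open. In particular, it was not known whether a fast learner needs any more data than a slow one. We answer this as follows.

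> *Assuming SPN is hard, escaping the $n^{\Omega(k)}$ runtime requires $\alpha^{-4}\log n$ updates per site, and this many suffice, up to logarithmic factors in $1/\alpha$.*

### 1.1 Our Results

We use the observation model of GMM. Each site updates at rate one, and every update is seen. A trajectory of length $T$ thus has about $T$ updates per site.

The *width* $\lambda$ bounds the total magnitude of the coefficients at any site. An edge is *$\alpha$-strong* if it lies in a maximal monomial whose coefficient has magnitude at least $\alpha$.

**Theorem 1.1** (Corollary 4.7(a), informal). *Let $\mu$ have order $k$, width $\lambda$, and arbitrary degree. From a trajectory with any initial state and length*
$$T=O_{k,\lambda}\big(\alpha^{-4}\log^{10}(2/\alpha)\cdot\log n\big),$$
*one can find, with high probability, a subgraph of $G$ that contains every $\alpha$-strong edge. The runtime is $O_{k,\lambda}(\alpha^{-4}\log^{11}(2/\alpha)\cdot n^2\log n)$.*

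GMM assume that every edge is $\alpha$-strong, in which case our output is exactly $G$. They also assume degree at most $d$, and the parameters of their Algorithm 1 give $T=\Theta_{k,\lambda}(d^{6k-8}\alpha^{-12}\log n)$.

Our second result matches Theorem 1.1, including the factor $\log n$.

**Theorem 1.2** (Theorem 5.1, informal). *Fix $k$, and let $\alpha\ge1/n$ be at most a small constant. Suppose that an algorithm with runtime $R$ recovers the graph of $\psi(x)=\alpha\prod_{i\in S}x_i$, where $|S|=k$, from a stationary trajectory of length*
$$T\le\alpha^{-4}\log^{-5}(1/\alpha)\cdot\log n.$$
*Then $k$-sparse parity with noise rate $1/4$ can be solved in time $O_k(nR+n^{C})$, for an absolute constant $C$.*

On these instances, exhaustive search succeeds with $T=O(k\alpha^{-2}\log n)$. Between the two scales, the trajectory determines the graph, but finding it is as hard as SPN.

Like the GMM algorithm, ours recovers the edges among observed sites when other sites are hidden. In that setting we prove that $\Omega(\alpha^{-4}\log n)$ is necessary with no computational assumption (Proposition 5.5).

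Our analysis also improves the dependence on the order. The constant in Theorem 1.1 is $(ke^\lambda)^{O(1+r)}$, where $r=O(\min\{k,\sqrt{k\log(8\lambda/\alpha)}\})$. It becomes polynomial in $k$ when $\psi$ has no tiny coefficients.

**Theorem 1.3** (Corollary 4.7(b), informal). *Suppose that every nonzero coefficient of $\psi$ has magnitude at least $\alpha$, and that each pair of sites lies in at most $s$ monomials. Then $G$ can be recovered with the bounds of Theorem 1.1, with hidden constant $k^5(2s)^{O(\lambda)}$.*

One can always take $s\le\lambda/\alpha$. At constant width, the runtime is therefore $\mathrm{poly}(n,1/\alpha)$ for all orders.

### 1.2 Other Related Work

**Learning Graphical Models from Dynamics.** Bresler, Gamarnik, and Shah [BGS18] introduced the problem for Ising models, along with the idea of comparing nearby updates. Gaitonde and Mossel [GM24] analyzed logistic regression on Ising trajectories. A later paper of GMM [GMM25b] learns Ising models when only spin changes are seen. For Gaussian models, recent algorithms avoid mixing assumptions [SWMM26, TD26], and [SWMM26] proves an $\Omega(\alpha^{-2}\log n)$ information-theoretic lower bound. These models are all pairwise, so the noisy parity barrier does not arise in them.

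**Learning from Random Walks.** Temporal correlations also help in learning DNF formulas [BMOS05] and in training neural networks on juntas [CMM26]. Those algorithms, like ours, extract a second-moment signal. Theorem 1.2 shows that for MRFs, the resulting squaring of the signal is a cost that every fast algorithm pays.

## 2 Technical Overview

**Where the Twelfth Power Comes From.** To test whether $i$ and $j$ are adjacent, GMM wait for the update pattern $iijii$ and evaluate a quadratic statistic of the outcomes. If no other site moves in the meantime, its mean is zero for a non-edge and of order $\alpha^2$ for an edge. Distinguishing the two takes $\alpha^{-4}\log n$ occurrences of the pattern.

Other sites do move, and in a window of length $L$ they create a bias of order $L$. This forces $L\lesssim\alpha^2$. The pattern then occurs at rate $L^4\approx\alpha^8$, which gives $\alpha^{-12}$ in total.

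**Cancelling the Bias.** We keep the GMM statistic but use windows whose length does not depend on $\alpha$. Its mean is a function of the five waiting times in the pattern, and we want the value of this function at zero. We weight each occurrence by a signed polynomial in the waiting times that cancels all nonconstant Taylor terms of degree below $m$. The bias drops to roughly $2^{-m}$, while the variance grows only as $\mathrm{poly}(m)$.

Such Legendre kernels are standard in nonparametric statistics [Tsy09], and extrapolation to time zero has been used to learn quantum Hamiltonians [SMD+24]. What we must prove is that the dynamics are analytic in time, uniformly in $n$ and in the degree. We do this with a scale of norms, following the method of Ovsyannikov [Ovs65].

**Simulating a Trajectory from Independent Samples.** When $\psi=\alpha x^S$, each update in $S$ redraws the parity $x^S$ with bias about $\alpha$. We imitate this by planting SPN samples, which have constant bias, into a uniform random walk at rare and well-separated times.

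The difficulty is that the reduction does not know which updates belong to $S$, yet each must receive the same bias. We let every site multiply its planted bit by a random sign computed from its own clock. On average, these signs cancel unless the $k$ relevant bits are held at a common moment.

The simulation then agrees with the true law to first order in $\alpha$. The second-order error contributes KL divergence $\widetilde O(\alpha^4)$ per unit time. While the total divergence is $O(\log n)$, the learner succeeds on the simulation with inverse polynomial probability, and its answer can be checked.

## 3 Preliminaries

**Notation.** Logarithms are natural unless marked otherwise. We write $x^{\oplus v}$ for $x$ with the coordinates in $v$ flipped, and $\|g\|_{\sup}=\max_x|g(x)|$. Since update times are real, runtimes count operations on real numbers.

### 3.1 Markov Random Fields

Write $f(x)=\sum_S\widehat f(S)x^S$, where $x^S=\prod_{i\in S}x_i$, and let $\|f\|_1=\sum_S|\widehat f(S)|$. A monomial $S$ of $f$ is *maximal* if no strict superset of $S$ has a nonzero coefficient. We write $\partial_i$ for the partial derivative of the multilinear expansion. Thus $\{i,j\}$ is an edge of $G$ exactly when $\partial_i\partial_j\psi\not\equiv0$.

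**Assumption 1.** The degree of $\psi$ is at most $k$, and $\|\partial_i\psi\|_1\le\lambda$ for all $i$.

This assumption is in force throughout. Without loss of generality, $k\ge2$ and $0<\alpha\le1\le\lambda$.

### 3.2 Continuous-Time Glauber Dynamics

Each site has an independent Poisson clock of rate one. When the clock of $i$ rings in state $x$, its spin is set to $+1$ with probability
$$p_i(x)=\sigma(2\partial_i\psi(x))=\tfrac12\big(1+\tanh\partial_i\psi(x)\big),\qquad\text{where }\sigma(y)=\frac1{1+e^{-y}},$$
and to $-1$ otherwise. Each outcome has probability at least $\eta:=e^{-2\lambda}/2$.

The state at time $t$ is $X^t$, and the collection of ring times is the *schedule*. The learner sees both up to time $T$.

### 3.3 Anti-concentration

An edge can be detected only if its mixed derivative is not always negligible along the trajectory.

**Definition 3.1.** A pair $\{i,j\}$ is *$(h,\theta)$-visible* if $\mathbb E[(\partial_i\partial_j\psi(X^h))^2\mid X^0=x]\ge\theta$ for every $x$.

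The next two lemmas are proved in Appendix A. Here $C_0$ is the absolute constant of Fact A.1.

**Lemma 3.2.** *Let $r=\min\{k-2,\;C_0\sqrt{k\log(8\lambda/\alpha)}\}$. Every $\alpha$-strong edge is $(h,\theta)$-visible for*
$$h=\frac1{8k^2\lambda},\qquad\theta=\frac{\alpha^2}{16}\big(16k^2\lambda e^{2\lambda}\big)^{-r}.$$

**Lemma 3.3.** *Suppose that $\partial_i\partial_j\psi$ has between $1$ and $s$ monomials, all with coefficients of magnitude at least $\alpha$. Then $\{i,j\}$ is $(h,\theta)$-visible for $h=2\log s$ and $\theta=\alpha^2s^{-4\lambda}/2$.*

### 3.4 Probabilistic Tools

**Fact 3.4** (Freedman [Fre75]). *Let $D_1,\dots,D_M$ be martingale differences with $|D_\ell|\le A$ and conditional variances at most $V$. Then*
$$\Pr\Big(\Big|\frac1M\sum_\ell D_\ell\Big|\ge\varepsilon\Big)\le2\exp\Big(-\frac{M\varepsilon^2}{2V+2A\varepsilon/3}\Big).$$

**Fact 3.5.** *For probability laws $P,Q$ and any event $\mathcal E$,*
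$$P(\mathcal E)\log\frac1{Q(\mathcal E)}-\log2\;\le\;\mathrm{KL}(P\|Q)\;\le\;\log\big(1+\chi^2(P\|Q)\big).$$

The first inequality follows from data processing and the second from Jensen's inequality.

## 4 Efficient Structure Learning of Weak Interactions

Section 4.1 bounds the time derivatives of the dynamics. Section 4.2 uses this bound to build a nearly unbiased statistic, and Section 4.3 gives the algorithm.

Fix sites $i\ne j$, and let $\nabla_lg(x)=g(x^{\oplus l})-g(x)$. Between rings of $i$ and $j$, the state evolves with generator
$$\mathcal Lg=\sum_{l\ne i,j}c_l\,\nabla_lg,\qquad c_l(x)=\tfrac12\big(1-x_l\tanh\partial_l\psi(x)\big).$$

### 4.1 Smoothness in Time

For $U\subseteq[n]$, let $\nabla_U=\prod_{l\in U}\nabla_l$. For $\rho\ge0$ and $g:\{-1,1\}^n\to\mathbb C$, define
$$N_\rho(g)=\sum_{U\subseteq[n]}\rho^{|U|}\|\nabla_Ug\|_{\sup}.$$
This norm is nondecreasing in $\rho$. It satisfies $N_0(g)=\|g\|_{\sup}$ and $N_\rho(x^S)=(1+2\rho)^{|S|}$.

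**Lemma 4.1.** *For all $g,g'$ and $0\le\rho<\rho'$:*

1. *$N_\rho(gg')\le N_\rho(g)N_\rho(g')$.*
2. *Fixing the value of a coordinate does not increase $N_\rho(g)$.*
3. *$\sum_lN_\rho(\nabla_lg)\le(1+2\rho)N_{\rho'}(g)/(\rho'-\rho)$.*

*Proof.* The first claim follows from the Leibniz rule
$$\nabla_U(gg')(x)=\sum_{A\subseteq U}\nabla_Ag(x)\cdot\nabla_{U\setminus A}g'(x^{\oplus A}).$$

For the second, fix coordinate $l$. Applying $\nabla_U$ to the resulting function gives zero if $l\in U$, and a restriction of $\nabla_Ug$ otherwise.

For the third, the identity $\nabla_l^2=-2\nabla_l$ gives
$$\sum_lN_\rho(\nabla_lg)=\sum_{U\neq\emptyset}|U|\big(\rho^{|U|-1}+2\rho^{|U|}\big)\|\nabla_Ug\|_{\sup}=(1+2\rho)\frac{d}{d\rho}N_\rho(g).$$
The function $\rho\mapsto N_\rho(g)$ is convex and nonnegative, so its derivative at $\rho$ is at most $N_{\rho'}(g)/(\rho'-\rho)$. ∎

Set $\rho_0=1/(4k\lambda)\le1/8$. The next lemma is the reason that no degree bound is needed.

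**Lemma 4.2.** *For every site $l$, we have $N_{\rho_0}(p_l)\le3$, $N_{\rho_0}(1-p_l)\le3$, and $N_{\rho_0}(c_l)\le4$.*

*Proof.* For real $t$, we have $e^{\mathrm itx^S}=\cos t+\mathrm i\,x^S\sin t$. If $|S|\le k$, then
$$N_{\rho_0}(e^{\mathrm itx^S})=1+|\sin t|\big((1+2\rho_0)^{|S|}-1\big)\le1+|t|\big(e^{1/(2\lambda)}-1\big)\le e^{|t|/\lambda}.$$
Let $f=\partial_l\psi$. Multiplying over the monomials of $f$ gives $N_{\rho_0}(e^{\mathrm itf})\le e^{t}$ for $t\ge0$. The term $U=\emptyset$ of this norm equals one. Hence the terms $U\ne\emptyset$ of $N_{\rho_0}(\sin tf)$ sum to at most $e^t-1$.

We now use the classical formula [GR07, 3.981.1]
$$\tanh y=\int_0^\infty\frac{\sin ty}{\sinh(\pi t/2)}\,dt.$$
Bounding the term $U=\emptyset$ by $\|\tanh f\|_{\sup}\le1$, we obtain
$$N_{\rho_0}(\tanh f)\le1+\int_0^\infty\frac{e^t-1}{\sinh(\pi t/2)}\,dt\le1+\int_0^\infty2e^{-(\pi/2-1)t}\,dt\le5.$$
The three bounds follow, using $N_{\rho_0}(x_l)\le5/4$ for the last. ∎

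**Proposition 4.3.** *For every $g$ and $m\ge1$, we have $\|\mathcal L^mg\|_{\sup}\le m!\,(55k\lambda)^mN_{\rho_0}(g)$.*

*Proof.* By Lemmas 4.1 and 4.2,
$$N_\rho(\mathcal Lg)\le\frac{5N_{\rho'}(g)}{\rho'-\rho}\qquad\text{for }0\le\rho<\rho'\le\rho_0.$$
Apply this $m$ times, lowering the radius from $\rho_0$ to $0$ in equal steps. The result is $\|\mathcal L^mg\|_{\sup}\le(20k\lambda m)^mN_{\rho_0}(g)$. Finally, $m^m\le e^mm!$ and $20e<55$. ∎

### 4.2 Weighted Adjacency Statistics

Consider five updates at the sites $i,i,j,i,i$, in that order. For $q\in\{1,2,4,5\}$, let $Y_q$ indicate that update $q$ sets $X_i=+1$. The GMM statistic is
$$Z=Y_1Y_2-2Y_1Y_4+Y_4Y_5\in[-2,2].$$
Let $\Phi(x)$ be its mean when the five updates are applied to the state $x$ and no other site moves. The following computation is due to GMM. We include it for completeness.

**Lemma 4.4.** *If $\{i,j\}$ is not an edge, then $\Phi\equiv0$. In general, $\Phi(x)\ge\frac12e^{-6\lambda}(\partial_i\partial_j\psi(x))^2$.*

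*Proof.* Let $p=p_i(x)$, and let $p'$ be the random value of $p_i$ after the third update. The second update overwrites the first, so $Y_1$ is independent of all later outcomes. Given $p'$, the variables $Y_4$ and $Y_5$ are independent with mean $p'$. Therefore
$$\Phi(x)=p^2-2p\,\mathbb Ep'+\mathbb E(p')^2=\mathbb E(p-p')^2.$$

For a non-edge, $p'=p$. In general, the third update flips $j$ with probability at least $\eta$. This changes $2\partial_i\psi$ by $4|\partial_i\partial_j\psi(x)|$ in magnitude. Since $\sigma'\ge e^{-2\lambda}/4$ on $[-2\lambda,2\lambda]$, we then have $|p-p'|\ge e^{-2\lambda}|\partial_i\partial_j\psi(x)|$. ∎

We next define the weights. Let $\mathsf P_q$ be the Legendre polynomials, normalized so that $|\mathsf P_q|\le\mathsf P_q(1)=1$ on $[-1,1]$. For $m\ge1$, put
$$K(u)=\sum_{q=0}^{m-1}(2q+1)\,\mathsf P_q(1-2u),\qquad u\in[0,1].$$
The functions $\sqrt{2q+1}\,\mathsf P_q(1-2u)$ are orthonormal on $[0,1]$. So for every polynomial $F$ of degree less than $m$,
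$$\int_0^1KF=F(0),\qquad\int_0^1K^2=m^2,\qquad\int_0^1|K|\le m,\qquad|K|\le m^2.\tag{1}$$

Set $L=1/(110k\lambda)$. Given a time $t_0$, let $t_1<\dots<t_5$ be the next five rings of the clocks of $i$ and $j$, and let $w_q=t_q-t_{q-1}$. If these rings follow the pattern $iijii$ and every $w_q\le L$, define
$$W_{ij}(t_0)=Z\cdot\prod_{q=1}^5\frac{e^{2w_q}K(w_q/L)}{L}.\tag{2}$$
Otherwise let $W_{ij}(t_0)=0$. The statistic is determined by time $t_0+5L$.

**Proposition 4.5.** *Let $V=(m^2/L)^5$ and $W=W_{ij}(t_0)$. Then $|W|\le3V$. Conditionally on any history up to time $t_0$ with $X^{t_0}=x$,*
$$\mathbb EW^2\le5V\qquad\text{and}\qquad|\mathbb EW-\Phi(x)|\le2^{18}m^52^{-m}.$$

*Proof.* On the pattern $iijii$, the waiting times have joint density $\prod_qe^{-2w_q}$. The bounds on $|W|$ and $\mathbb EW^2$ follow from (1) and $e^{10L}\le5/4$.

For the mean, define the operators
$$H_l^+g(x)=p_l(x)\,g(x^{l\to+1}),\qquad H_lg(x)=H_l^+g(x)+(1-p_l(x))\,g(x^{l\to-1}),$$
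where $x^{l\to\pm1}$ denotes $x$ with coordinate $l$ set to $\pm1$. Both operators are contractions in the supremum norm. By Lemmas 4.1 and 4.2, both increase $N_{\rho_0}$ by a factor of at most $6$.

Fix one of the three monomials of $Z$. Let $A_3=H_j$. For $q\ne3$, let $A_q=H_i^+$ if $Y_q$ occurs in the monomial, and $A_q=H_i$ otherwise. Given the pattern and the waiting times, the Markov property shows that the monomial has mean
$$\big(e^{w_1\mathcal L}A_1\,e^{w_2\mathcal L}A_2\cdots e^{w_5\mathcal L}A_5\mathbf 1\big)(x).$$
The factors $e^{2w_q}$ in (2) cancel the density of the waiting times. So the monomial contributes $(\mathcal KA_1\cdots\mathcal KA_5\mathbf 1)(x)$ to $\mathbb EW$, where
$$\mathcal K=\int_0^1K(u)\,e^{uL\mathcal L}\,du.$$
Its contribution to $\Phi(x)$ is $(A_1\cdots A_5\mathbf 1)(x)$.

We now compare $\mathcal K$ with the identity. The semigroup $e^{t\mathcal L}$ contracts the supremum norm, so $\mathcal K$ has operator norm at most $m$. For the same reason, Taylor's theorem and Proposition 4.3 give, for $u\in[0,1]$,
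$$\Big\|e^{uL\mathcal L}g-\sum_{q<m}\frac{(uL)^q}{q!}\mathcal L^qg\Big\|_{\sup}\le\frac{L^m}{m!}\|\mathcal L^mg\|_{\sup}\le2^{-m}N_{\rho_0}(g).$$
By (1), integrating the Taylor polynomial against $K$ leaves only $g$. Hence
$$\|(\mathcal K-I)g\|_{\sup}\le m2^{-m}N_{\rho_0}(g).$$

Finally, we telescope:
$$\mathcal KA_1\cdots\mathcal KA_5\mathbf 1-A_1\cdots A_5\mathbf 1=\sum_{q=1}^5\mathcal KA_1\cdots\mathcal KA_{q-1}\,(\mathcal K-I)\,A_q\cdots A_5\mathbf 1.$$
Each summand has supremum norm at most $m^4\cdot m2^{-m}\cdot6^5$. The coefficients of $Z$ have total magnitude $4$, and $4\cdot5\cdot6^5<2^{18}$. ∎

### 4.3 The Algorithm and Its Guarantees

> **Algorithm 1** (parameters $k,\lambda,h,\theta,\delta$)
>
> 1. Set $\kappa=e^{-6\lambda}\theta/4$. Let $m$ be the least positive integer with $2^{18}m^52^{-m}\le\kappa/2$.
> 2. Set $L=1/(110k\lambda)$, $V=(m^2/L)^5$, and $M=\lceil48V\kappa^{-2}\log(n^2/\delta)\rceil$.
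> 3. Observe the dynamics until time $T=M(h+5L)$.
> 4. Output every pair $i<j$ for which
> $$\frac1M\sum_{\ell=0}^{M-1}W_{ij}\big(\ell(h+5L)+h\big)\ge\kappa.$$

**Theorem 4.6.** *Let $h\ge0$ and $\theta,\delta\in(0,1)$, and let the initial state be arbitrary. With probability at least $1-\delta$, Algorithm 1 outputs every $(h,\theta)$-visible pair and no non-edge. Its parameters satisfy*
$$m=O\big(\lambda+\log(1/\theta)\big),\qquad M=O\big((k\lambda)^5e^{12\lambda}m^{10}\,\theta^{-2}\log(n/\delta)\big),\qquad T\le(h+1)M.$$
*After one pass over the input, it runs in time $O(n^2Mm)$.*

*Proof.* Condition on the history up to time $\ell(h+5L)$. We apply Proposition 4.5 at $h$ time units later, together with Lemma 4.4.

For a non-edge, the $\ell$th summand has conditional mean at most $\kappa/2$. For a visible pair, its conditional mean is at least
$$\tfrac12e^{-6\lambda}\theta-\kappa/2=3\kappa/2.$$

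The centered summands are martingale differences bounded by $6V$, with conditional variance at most $5V$. By Fact 3.4, their average has magnitude at least $\kappa/2$ with probability at most
$$2\exp\big(-M\kappa^2/(48V)\big)\le2\delta/n^2.$$
A union bound over the $\binom n2$ pairs proves correctness.

In one pass, we record the first five updates of each site in each window. Each summand then takes $O(m)$ operations, using the three-term recurrence for Legendre polynomials. ∎

Substituting the values from Lemmas 3.2 and 3.3 gives Theorems 1.1 and 1.3.

**Corollary 4.7.** *Let $\Gamma=\alpha^{-4}\log^{10}(2/\alpha)\log(n/\delta)$. Each of the following holds with probability at least $1-\delta$, from any initial state.*

*(a) With the parameters of Lemma 3.2, Algorithm 1 outputs a subgraph of $G$ that contains every $\alpha$-strong edge. Here set $C=(ke^\lambda)^{O(1+r)}$.*

*(b) If every edge satisfies the hypothesis of Lemma 3.3, then Algorithm 1 with the parameters of that lemma outputs $G$. Here set $C=k^5(2s)^{O(\lambda)}$.*

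*In both cases $T\le C\,\Gamma$, and the expected runtime is $O(C\,\Gamma\,n^2\log(2/\alpha))$.*

### 4.4 Hidden Sites

The statistic $W_{ij}$ reads only the updates of $i$ and $j$. If only some sites are observed, Theorem 4.6 and Corollary 4.7 therefore hold for the subgraph of $G$ induced on those sites.

## 5 Lower Bounds

In the problem $\mathsf{SPN}(n,k)$, there is an unknown set $S\subseteq[n]$ of size $k$. We receive independent pairs $(x,y)$, where $x$ is uniform and $y$ is $x^S$ flipped independently with probability $1/4$. The goal is to find $S$ with probability at least $2/3$. The standard conjecture is that this takes time $n^{\Omega(k)}$.

Keeping only the pairs with $y=1$ gives vectors of density $1+\frac12x^S$ relative to the uniform law. We call these *SPN samples*.

**Theorem 5.1.** *There is an absolute constant $C$, and for each $k\ge2$ a constant $\alpha_0(k)>0$, such that the following holds. Let*
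$$1/n\le\alpha\le\alpha_0(k),\qquad T\le\alpha^{-4}\log^{-5}(1/\alpha)\log n.$$
*Suppose that an algorithm with runtime $R$ recovers the graph of $\psi=\alpha x^S$ from a stationary trajectory of length $T$ with probability at least $1/2$, for every $S$ of size $k$. Then $\mathsf{SPN}(n,k)$ can be solved in expected time $O_k(nR+n^C)$.*

These models have degree $k-1$. They satisfy the hypotheses of both parts of Corollary 4.7, with $\lambda=s=1$.

*Remark.* Exhaustive search learns the same models with $T=O(k\alpha^{-2}\log n)$. Consider a candidate set $S'$ of size $k$. If $S'=S$, then just after any update in $S'$, the parity $x^{S'}$ has conditional mean $\tanh\alpha$. Otherwise there is a site in $S'\setminus S$, and after its updates this parity has conditional mean zero. Azuma's inequality and a union bound over candidates and their sites separate the two cases.

### 5.1 The Law of a Parity Trajectory

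Condition on the schedule. The rings of a site cut $[0,T)$ into half-open intervals, which we call its *pieces*. A trajectory assigns a sign to every piece. All densities below are relative to the uniform law on these signs.

The rings of all sites in $S$ together cut $[0,T)$ into *cells*. Equivalently, a cell is a nonempty intersection of $k$ pieces, one from each site of $S$. Let $z_c$ be the value of $x^S$ on the cell $c$. Each successive cell involves a new piece, so the $z_c$ are independent uniform signs under the uniform law.

Let $a=\tanh\alpha$. The stationary law has density $1+ax^S$. An update in $S$ produces the parity $z$ with probability $(1+az)/2$, and all other updates are uniform. So the law $P$ of the stationary trajectory has conditional density
$$\prod_{c}(1+az_c).\tag{3}$$

### 5.2 The Reduction

Round $T$ up to an integer, and call $[b,b+1)$ *block* $b$, for $0\le b<T$. Set
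$$B=\lceil4\log(1/\alpha)\rceil,\qquad D=B+2,\qquad\beta=\tfrac12(B+1)^{-k-k^2},\qquad\gamma=a/\beta.$$
We take $\alpha_0(k)$ small enough that $\gamma$ and $akB$ are both at most $1/(8D)$. A set of blocks is *separated* if any two of its indices differ by at least $D$.

**Lemma 5.2.** *Let $y_0,y_1,\dots$ be real numbers with $|y_b|\le y\le1/(8D)$. Define*
$$\Xi_b=\sum_{\substack{I\subseteq\{0,\dots,b\}\\ I\text{ separated}}}\ \prod_{b'\in I}y_{b'},$$
*with $\Xi_b=1$ for $b<0$. Then $\Xi_b>0$, and*
$$\Xi_b=\Xi_{b-1}(1+\tau_by_b),\qquad\text{where }\tau_b=\Xi_{b-D}/\Xi_{b-1}\text{ satisfies }|\tau_b-1|\le4Dy.$$

*Proof.* Splitting on whether $b\in I$ gives $\Xi_b=\Xi_{b-1}+y_b\Xi_{b-D}$. Suppose inductively that all earlier ratios $\Xi_{b'}/\Xi_{b'-1}$ lie in $[1-2y,1+2y]$. Then $\tau_b$ is a product of $D-1$ reciprocals of such ratios, so
$$1-2Dy\le\tau_b\le(1-2Dy)^{-1}\le1+4Dy\le2.$$
The next ratio $1+\tau_by_b$ therefore lies in the same interval. ∎

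**Choosing the Planting Times.** We use a random set $\mathcal B$ of blocks that satisfies
$$\Pr(I\subseteq\mathcal B)=\gamma^{|I|}\cdot\mathbf 1[I\text{ is separated}]\qquad\text{for all }I.\tag{4}$$
This is Shearer's distribution [She85].

To see that it exists, apply inclusion–exclusion to (4). A set $J$ that is not separated receives mass zero. A separated set $J$ receives mass $\gamma^{|J|}\Xi_{T-1}$, computed with $y_b=-\gamma$ for blocks at distance at least $D$ from $J$ and $y_b=0$ elsewhere. This is positive by Lemma 5.2. The masses sum to one by the case $I=\emptyset$.

The marginal of $\mathcal B$ on any initial segment of blocks has the same form. So $\mathcal B$ can be sampled from left to right in time $O(T^2)$.

**Comparing Times with Random Signs.** We also need the usual communication-complexity reduction from comparison to equality.

**Lemma 5.3.** *One can sample functions $\phi,\phi'$ from $(B+1)$-bit integers to $\{-1,0,1\}$, each computable in time $O(B)$, such that*
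$$\mathbb E[\phi(y)\phi'(y')]=\frac{\mathbf 1[y<y']}{B+1}\qquad\text{for all }y,y'.$$

*Proof.* Choose $q\in\{0,\dots,B\}$ uniformly, and let $\chi$ be a uniformly random $\pm1$-valued parity of the $q$ leading bits. Put
$$\phi(y)=\chi(y)\,\mathbf 1[y_{q+1}=0],\qquad\phi'(y')=\chi(y')\,\mathbf 1[y'_{q+1}=1].$$
Given $q$, the mean of the product indicates that $y$ and $y'$ first differ at bit $q+1$ and that $y<y'$. ∎

Number the pieces of a site that meet block $b$ as $0,1,2,\dots$, so that piece $0$ contains time $b$. The *rounded endpoints* of such a piece $[t,t')$ are the $(B+1)$-bit integers
$$\mathsf{lo}=\big\lfloor2^B(\max\{t,b\}-b)\big\rfloor,\qquad\mathsf{hi}=\big\lfloor2^B(\min\{t',b+1\}-b)\big\rfloor.$$

> **Algorithm 2** (simulation)
>
> 1. Give each site an independent uniform color in $[k]$. Sample the schedule and the set $\mathcal B$.
> 2. For each $b\in\mathcal B$, independently draw:
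>    - a fresh SPN sample $x$;
>    - a uniform vector $\nu\in\{0,\dots,B\}^k$;
>    - independent pairs $(\phi_{uv},\phi'_{uv})$ from Lemma 5.3, one for each $(u,v)\in[k]^2$.
>
>    Each site $j$, of color $u$, considers its piece number $\nu_u$ in block $b$. If $\nu$ is the zero vector, or this piece does not exist, or it is longer than $B$, set $\varepsilon_j=0$. Otherwise use its rounded endpoints to set
>    $$\varepsilon_j=\prod_{v=1}^k\phi_{uv}(\mathsf{lo})\,\phi'_{vu}(\mathsf{hi}).$$
>    If $\varepsilon_j\ne0$, give the piece the sign $\varepsilon_jx_j$.
> 3. Give all remaining pieces independent uniform signs. Output the schedule and the signs.

A piece of length at most $B$ cannot meet two blocks of a separated set. So no piece is assigned twice.

### 5.3 Analysis of the Simulation

**Proposition 5.4.** *Fix a coloring that gives distinct colors to the sites of $S$, and let $Q$ be the output law of Algorithm 2. Then*
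$$\mathrm{KL}(P\|Q)\le2\alpha^2+O_k(\alpha^4B^4T).$$

*Proof.* The schedule has the same law under $P$ and $Q$. We condition on it and average at the end.

*Step 1: the density of $Q$.* Condition also on $\mathcal B$ and on all the choices of $\nu,\phi,\phi'$. The signs of sites outside $S$ are then uniform and independent of the rest.

Different blocks use independent samples and assign disjoint sets of pieces. Block $b\in\mathcal B$ thus contributes to the density the factor
$$1+\tfrac12\prod_{j\in S}\varepsilon_j\xi_j,\tag{5}$$
where $\xi_j$ is the sign of the piece considered by site $j$. If some $\varepsilon_j$ vanishes, this factor is read as $1$. That is correct because any proper subset of the coordinates in $S$ is uniform in an SPN sample.

Suppose that $\nu\ne0$ and that the $k$ pieces considered by $S$ exist and have length at most $B$. Index their rounded endpoints by color. Lemma 5.3 gives
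$$\mathbb E_{\phi,\phi'}\prod_{j\in S}\varepsilon_j=\prod_{u,v}\mathbb E\big[\phi_{uv}(\mathsf{lo}_u)\,\phi'_{uv}(\mathsf{hi}_v)\big]=(B+1)^{-k^2}\,\mathbf 1\Big[\max_u\mathsf{lo}_u<\min_v\mathsf{hi}_v\Big].$$
When the indicator is one, the pieces intersect in a cell $c$, and $\prod_{j\in S}\xi_j=z_c$. Since $\nu\ne0$, this cell starts inside $(b,b+1)$.

Call the cells that arise in this way *good*, and all others *bad*. Distinct vectors $\nu$ give distinct cells. Each good cell starts at one of the first $B$ rings in its block of a site in $S$. So a block has at most $kB$ good cells.

Averaging (5) over $\nu,\phi,\phi'$ gives $1+\beta\sum_cz_c$, where the sum is over the good cells that start in block $b$. Define
$$y_b=a\sum_{\substack{c\text{ good}\\ c\text{ starts in block }b}}z_c,\qquad\text{so that }|y_b|\le akB.$$
Now expand the product over $b\in\mathcal B$ and average over $\mathcal B$. By (4) and $\gamma\beta=a$, the density of $Q$ is exactly the quantity $\Xi_{T-1}$ of Lemma 5.2.

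*Step 2: the divergence in one block.* Both densities are functions of the variables $z_c$. It therefore suffices to compare the laws of these variables, which we reveal block by block.

Under the uniform law, $y_b$ has mean zero and is independent of earlier blocks. So $\Xi_b$ is a martingale, and it is the density under $Q$ of the cells that start in blocks $0,\dots,b$. By Lemma 5.2, the conditional density of block $b$ under $Q$ is $1+\tau_by_b\ge1/2$, where $|\tau_b-1|\le4akBD$.

Under $P$, the conditional density is $\prod_c(1+az_c)$, taken over the cells that start in the block. Suppose there are $n_b$ such cells, of which $n_b'$ are bad. By Fact 3.5 and Parseval's identity, the conditional divergence is at most
$$2\,\mathbb E_{\mathrm{unif}}\Big(\prod_c(1+az_c)-1-\tau_by_b\Big)^2\le2\Big(a^2n_b'+a^2(4akBD)^2n_b+a^42^{n_b}\Big).\tag{6}$$
The three terms account for bad cells, good cells, and monomials of degree at least two.

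The count $n_b$ is at most one plus a Poisson variable of mean $k$. So the last two terms have expectation $O_k(\alpha^4B^4)$.

*Step 3: bad cells are rare.* The cell that starts at time $0$ is bad and contributes at most $2\alpha^2$. Every other cell starts at a ring of a site in $S$. Given such a ring at time $t$, the other rings still form independent Poisson processes. The cell is bad only if one of the following occurs.

- Some site of $S$ has at least $B$ other rings in the block. This has probability at most $ke2^{-B}$.
- The piece of some site of $S$ extends more than $B/2$ to the left or right of $t$. This has probability at most $2ke^{-B/2}$.
- Some site of $S$ rings in $(t,t+2^{-B})$. This has probability at most $k2^{-B}$.

The total is at most $6ke^{-B/2}\le6k\alpha^2$. Rings in $S$ occur at rate $k$, so the expected number of these bad cells is at most $6k^2\alpha^2T$. Summing (6) over blocks with the chain rule proves the proposition. ∎

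*Proof of Theorem 5.1.* The coloring gives distinct colors to $S$ with probability $k!/k^k\ge e^{-k}$. In that case, for $\alpha_0(k)$ small enough, Proposition 5.4 gives $\mathrm{KL}(P\|Q)\le1+\frac12\log n$.

Run the learner for $R$ steps on the output of Algorithm 2. Under $P$, it returns the clique on $S$ with probability at least $1/2$. By Fact 3.5, it does so under $Q$ with probability at least
$$\tfrac14e^{-2\,\mathrm{KL}(P\|Q)}\ge\frac1{4e^2n}.$$
So $O_k(n)$ independent runs produce a list that contains $S$ with probability at least $0.9$.

For a candidate $S'$ of size $k$, the mean of $x^{S'}$ on SPN samples is $\frac12\mathbf 1[S'=S]$. Thus $O_k(\log n)$ fresh samples identify $S$ in the list with probability at least $0.9$. Since $T=O(n^4\log n)$, all work outside the learner takes expected time $O_k(n^C)$. ∎

### 5.4 An Unconditional Bound with One Hidden Site

**Proposition 5.5.** *Let $\psi=\alpha x_1x_jx_n$ for an unknown $j\in\{2,\dots,n-1\}$, and suppose that site $n$ is hidden. Any algorithm that finds $j$ with probability at least $1/2$ from a stationary trajectory of length $T$ must have*
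$$8\alpha^4(T+1)\ge\tfrac12\log(n-2)-\log2.$$

*Proof.* We may reveal the whole schedule to the learner. Averaging (3) over the signs of the pieces of site $n$ gives the density of the observations. It equals $\prod_IF_I$, where $I$ ranges over those pieces and
$$F_I=\sum_{\substack{\mathcal C\subseteq\{\text{cells in }I\}\\|\mathcal C|\text{ even}}}a^{|\mathcal C|}\prod_{c\in\mathcal C}z_c.$$
The $F_I$ are independent under the uniform law. If $I$ contains $\ell_I$ cells, then
$$\mathbb E_{\mathrm{unif}}F_I^2\le\cosh(\ell_Ia^2)\le\exp(\ell_I^2a^4/2).$$
By Fact 3.5, the divergence from the observations of the model $\psi=0$ is at most $\frac12a^4\,\mathbb E\sum_I\ell_I^2$.

The expected number of pieces is $T+1$. Given the schedule up to the start of $I$, the count $\ell_I$ is dominated by a geometric variable with parameter $1/3$, whose second moment is $15$. So the divergence is at most $8\alpha^4(T+1)$.

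Now draw $j$ uniformly. With data from $\psi=0$, the algorithm finds $j$ with probability at most $1/(n-2)$. Applying Fact 3.5 to the joint laws of $j$ and the data finishes the proof. ∎

## 6 Conclusion

Assuming SPN is hard, learners with runtime $n^{o(k)}$ need trajectories of length $\alpha^{-4}\log n$, and this length suffices at every degree, up to logarithmic factors in $1/\alpha$.

Several questions remain. We have not closed the logarithmic gap, and we do not claim that our dependence on $k$ and $\lambda$ is optimal. Our statistic also uses updates that leave a spin unchanged. It would be interesting to know whether the exponent is still $4$ when only spin changes are seen, as in [GMM25b].

## A Anti-concentration without a Degree Bound

Throughout this appendix, $f=\partial_i\partial_j\psi$, so that $\|f\|_1\le\lambda$.

### A.1 Strong Edges

We use the following bound on approximate degree.

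**Fact A.1** ([BCWZ99]). *There is an absolute constant $C_0$ such that for all $u\ge1$ and $0<\varepsilon\le1/3$, some multilinear polynomial $F$ of degree at most $\min\{u,C_0\sqrt{u\log(1/\varepsilon)}\}$ satisfies $|F(y)-\mathbf 1[y=0]|\le\varepsilon$ for all $y\in\{0,1\}^u$.*

*Proof of Lemma 3.2.* Take a maximal monomial of $\psi$ that witnesses that $\{i,j\}$ is $\alpha$-strong, and delete $i$ and $j$ from it. The remaining set $J$ is a maximal monomial of $f$, with $|J|\le k-2$ and $|\widehat f(J)|\ge\alpha$. If $J=\emptyset$, then $f$ is constant and we are done.

Otherwise, let $\mathcal V$ be the family of subsets of $J$ of size at most $r$. We first show that $f$ is large near every state:
$$\sum_{v\in\mathcal V}f(x^{\oplus v})^2\ge\alpha^2/2\qquad\text{for all }x.\tag{7}$$

Fix the coordinates outside $J$, and regard $g=x^Jf$ as a function on $\{-1,1\}^J$. By maximality, $\widehat g(\emptyset)=\widehat f(J)$. Also $\|g\|_1\le\lambda$.

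Take $F$ from Fact A.1 on $\{0,1\}^J$ with $\varepsilon=\alpha/(8\lambda)$. Expand it as $F(\mathbf 1_A)=\sum_{v\in\mathcal V}\omega_v(-1)^{|A\cap v|}$. By Parseval's identity, $\sum_v\omega_v^2\le(9/8)^2$. Moreover,
$$\Big|\sum_{v\in\mathcal V}\omega_v\,g(x^{\oplus v})\Big|=\Big|\sum_{A\subseteq J}\widehat g(A)\,x^AF(\mathbf 1_A)\Big|\ge\alpha-\varepsilon\lambda=\tfrac78\alpha.$$
Since $|g|=|f|$ and $(7/9)^2\ge1/2$, Cauchy–Schwarz gives (7).

Next we show that the dynamics reach each of these nearby states with sufficient probability. We use a likelihood ratio argument of the kind in [GM24, GMM25]. For $l\notin J$, let
$$b_l=\sum_{A\ni l,\;A\cap J\ne\emptyset}|\widehat\psi(A)|,\qquad\text{so that}\qquad\sum_{l\notin J}b_l\le k|J|\lambda\le k^2\lambda.$$
Changing spins in $J$ moves $\partial_l\psi$ by at most $2b_l$. Since $\log\sigma$ is $1$-Lipschitz, it changes the probability of either outcome at $l$ by a factor of at most $e^{4b_l}$.

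Call the schedule outside $J$ on $[0,h]$ *quiet* if the sum of $b_l$ over its rings is at most $1/4$. This sum has mean at most $k^2\lambda h=1/8$. So the schedule is quiet with probability at least $1/2$.

Fix a quiet schedule. Let $Y$ be the random state at time $h$ in the process where no site of $J$ rings. For $v\in\mathcal V$, let $\mathcal E_v$ be the event that each site of $v$ rings exactly once in $[0,h]$ and no other site of $J$ rings. These events are disjoint, and
$$\Pr(\mathcal E_v)=h^{|v|}e^{-h|J|}\ge h^re^{-1/8}.$$

Condition on $\mathcal E_v$ and on the ring times in $v$, and prescribe any outcomes for the updates outside $J$. Consider the event that these outcomes occur and every site of $v$ flips. Its probability is at least $\eta^{|v|}e^{-1}$ times the probability of the same outcomes in the process defining $Y$. On this event, the final state is the corresponding $Y^{\oplus v}$.

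Summing over outcomes and over $v$, and then averaging over the schedule, we obtain from (7) that
$$\mathbb Ef(X^h)^2\ge\frac12\cdot e^{-9/8}(h\eta)^r\cdot\frac{\alpha^2}2\ge\frac{\alpha^2}{16}(h\eta)^r.$$
This is the claim, since $h\eta=1/(16k^2\lambda e^{2\lambda})$. ∎

### A.2 Models with No Tiny Coefficients

We combine the ordering of sites by their last update, as used by GMM, with a halving argument familiar from counting zeros of sparse polynomials [KL93].

*Proof of Lemma 3.3.* For each pair of monomials of $f$, choose a site that lies in exactly one of them. All chosen sites ring in $[0,h]$ with probability at least $1-\binom s2e^{-h}\ge1/2$. Condition on any schedule for which they do.

Substitute the initial values of the sites that never ring. No two monomials merge, so $f$ still has between $1$ and $s$ monomials, with coefficients of magnitude at least $\alpha$.

Order the remaining sites by their last ring, and let $\xi_1,\xi_2,\dots$ be their values at time $h$. Given $\xi_1,\dots,\xi_{u-1}$, each sign of $\xi_u$ has probability at least $\eta$.

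Let $g$ be any multilinear polynomial in $\xi_1,\dots,\xi_u$ with $t\ge1$ monomials, all with coefficients of magnitude at least $\alpha$. We show by induction on $u$ that
$$\Pr(|g|\ge\alpha)\ge\eta^{\log_2t}.$$
The case $u=0$ is immediate. For the inductive step, write $g=g_0+\xi_ug_1$.

- If one of $g_0,g_1$ is the zero polynomial, then $|g|$ equals the magnitude of the other, and the inductive hypothesis applies.
- Otherwise, one of them has between $1$ and $t/2$ monomials. It has magnitude at least $\alpha$ with probability at least $\eta^{\log_2t-1}$. Given the earlier variables, with probability at least $\eta$ the sign $\xi_u$ makes $|g|=|g_0|+|g_1|$.

This completes the induction. Since $\lambda\ge1$, we have $\eta^{\log_2s}=s^{-1-2\lambda/\log2}\ge s^{-4\lambda}$. Therefore $\mathbb Ef(X^h)^2\ge\alpha^2s^{-4\lambda}/2$. ∎
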